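# A Short Proof of Convergence and Finite Termination for a Decomposition Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nurminski's decomposition algorithm minimizes the sum of two finite convex functions on $R^n$ by approximating one of them with cutting planes. Assuming, as he does, that the auxiliary problems have solutions, we derive both of his theorems from one convexity inequality for three collinear points.

If the iterates are bounded, the auxiliary values converge to the optimal value and every limit point is a solution. If the approximated function is a maximum of $M$ affine functions, the algorithm terminates within $2^M-1$ steps for any choice of subgradients, whether or not the solution is unique. The proofs need neither a bound on the subgradients nor a description of the subgradient set.

## 1. Introduction

The cutting plane method (Cheney59a, Kelley60a) minimizes a convex function through a sequence of lower approximations. Nurminski (Nurminski82a) studied a variant for two linked submodels, in which one is approximated and the other is kept exact. He proved a convergence theorem, and strengthened it to finite termination for piece-wise linear problems with a unique solution.

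His first proof uses locally uniform convergence of the approximations to a limit function. His second combines the first with sharpness of the minimum, an increasing family of subgradient sets, and a compactness argument on directions.

Shorter arguments are now known. The shortest known to us are the following.

*Convergence.* The textbook proof (Bertsekas15a, Section 4.1) evaluates an old cut at a later point of a convergent subsequence. To pass to the limit, it invokes the theorem that the subgradients of a finite convex function are bounded on bounded sets.

*Termination.* The textbook proof counts cuts, and so requires the subgradients to come from a fixed finite list. Nurminski's theorem has no such restriction. The remedy is to count faces, as is done for Benders cuts from arbitrary optimal dual solutions in (Fang26a, Proposition 2 and Appendix A.2). To apply that argument here, one needs the theorem that every subgradient is a convex combination of the gradients of the active pieces, or an equivalent duality statement. The same paper also avoids slope bounds when it treats cuts violated by a fixed amount. It extracts subsequences along which the cuts are monotone at each vertex of a polytope containing the iterates.

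We keep two ideas from this work: comparing two points of a subsequence, and counting faces (here, sets of active pieces). The simplification is to replace both theorems on subgradients by one application of the definition of convexity. Given an old iterate and a new one, we prolong the segment between them beyond the old iterate. The function values there bound the approximation at the new iterate from below.

The inequality itself is classical. It occurs in the standard proof that convex functions are continuous, and secant bounds of this kind serve as cuts in (Larson19a). Our contribution is only its use to prove both theorems.

All functions are defined on $R^n$, and $gx$ denotes the inner product of $g$ and $x$. A vector $g$ is a subgradient of $f$ at $x$, written $g\in\partial f(x)$, if $f(y)\ge f(x)+g(y-x)$ for all $y$. The proofs quote one fact from convex analysis, which Nurminski also uses: a finite convex function on $R^n$ is continuous (Rockafellar70a, Corollary 10.1.1).

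## 2. Formulation of the problem

Let $f_A$ and $f_B$ be finite convex functions. In applications they are the optimal values of two submodels, as functions of the linking variables or of their prices. The problem is

$$\min_x\ \{f_A(x)+f_B(x)\}. \tag{1}$$

Its infimum is denoted by $v^*$.

## 3. Framework of the algorithm and its convergence

The algorithm of (Nurminski82a) is as follows.

> **BEGIN** *DECOMPOSITION ALGORITHM*
>
> Choose $x^0$. Put $k=0$ and $f_A^{-1}\equiv-\infty$.
>
> **While** $x^k$ has not been recognized as a solution of (1):
>
> 1. Take any $g^k\in\partial f_A(x^k)$ and put
> $$f_A^k(x)=\max\{f_A^{k-1}(x),\ f_A(x^k)+g^k(x-x^k)\}.$$
> 2. Take any solution $x^{k+1}$ of the auxiliary problem
> $$v_k=\min_x\ \{f_A^k(x)+f_B(x)\}. \tag{P}$$
> 3. Increase $k$ by one.
>
> **END** *DECOMPOSITION ALGORITHM*

As in that paper, the minima in (P) are assumed to be attained.

Each cut is affine, is nowhere above $f_A$, and equals $f_A$ at the point where it was made. Hence

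$$f_A^k \text{ is convex},\qquad f_A^k\le f_A,\qquad f_A^k(x^i)=f_A(x^i)\quad(0\le i\le k). \tag{2}$$

Subgradients play no further part in the proofs.

The values $v_k$ are nondecreasing, because the functions $f_A^k$ are. Since $f_A^{k-1}\le f_A$, for $k\ge1$ we have

$$v_{k-1}=f_A^{k-1}(x^k)+f_B(x^k)\ \le\ v^*\ \le\ f_A(x^k)+f_B(x^k). \tag{3}$$

In particular, if

$$f_A^{k-1}(x^k)\ge f_A(x^k), \tag{4}$$

then equality holds throughout (3), so $x^k$ solves (1) and the algorithm stops.

**Lemma.** *Let $0\le i<k$, $t>0$ and $z=x^i+t(x^i-x^k)$. Then*

$$t\,f_A^{k-1}(x^k)\ \ge\ (1+t)f_A(x^i)-f_A(z). \tag{5}$$

**Proof.** Since $(1+t)x^i=t\,x^k+z$, the properties (2) give

$$(1+t)f_A(x^i)=(1+t)f_A^{k-1}(x^i)\le t\,f_A^{k-1}(x^k)+f_A^{k-1}(z)\le t\,f_A^{k-1}(x^k)+f_A(z).\qquad\blacksquare$$

**Theorem 1.** *Let $f_A,f_B$ be finite convex functions, and let the algorithm generate a bounded infinite sequence $\{x^k\}$. Then*

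*(i) $v_k\to v^*$;*

*(ii) every limit point of $\{x^k\}$ solves (1).*

**Proof.** Let $\bar x$ be any limit point; there is one by boundedness. Let $i<k$ run through the pairs of consecutive indices of a subsequence converging to $\bar x$. Then $x^i$, $x^k$ and $2x^i-x^k$ all tend to $\bar x$. By (3), the Lemma with $t=1$, and continuity,

$$v^*\ \ge\ v_{k-1}\ \ge\ 2f_A(x^i)-f_A(2x^i-x^k)+f_B(x^k)\ \longrightarrow\ f_A(\bar x)+f_B(\bar x)\ \ge\ v^*.$$

Thus $\bar x$ solves (1), and a subsequence of $\{v_k\}$ tends to $v^*$. By monotonicity the whole sequence does. $\blacksquare$

Nurminski observed that his theorem is not tied to cutting planes, and the same is true of this proof. It applies to any finite approximations satisfying (2), even if they do not increase with $k$. In that case (ii) is proved as above. For (i), choose the convergent subsequence so that $v_{k-1}$ tends along it to $\liminf v_k$.

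## 4. Piece-wise linear case

Now let

$$f_A(x)=\max_{1\le m\le M}a_m(x), \tag{6}$$

where the functions $a_m$ are affine. Denote the nonempty set of pieces active at $x$ by

$$I(x)=\{m:\ a_m(x)=f_A(x)\}.$$

**Theorem 2.** *If $f_A$ has the form (6), then the algorithm terminates at a solution of (1) after solving at most $2^M-1$ auxiliary problems, whichever subgradients and solutions of (P) are chosen.*

**Proof.** There are $2^M-1$ nonempty subsets of $\{1,\dots,M\}$. So, unless the algorithm has stopped earlier, it produces indices $i<k\le 2^M-1$ with $I(x^i)=I(x^k)$.

Put $z=x^i+t(x^i-x^k)$. For small $t>0$, the finitely many pieces inactive at $x^i$ are still inactive at $z$, by continuity. Fix such a $t$ and any $m\in I(z)$. Then $a_m$ is active at $x^i$, and hence also at $x^k$. By the Lemma, and since $a_m$ is affine,

$$t\,f_A^{k-1}(x^k)\ \ge\ (1+t)a_m(x^i)-a_m(z)\ =\ t\,a_m(x^k)\ =\ t\,f_A(x^k).$$

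This is the stopping condition (4). $\blacksquare$

This contains Theorem 2 of (Nurminski82a), which assumes in addition that $f_B$ is piece-wise linear and that the solution is unique. The proof does not use Theorem 1 or boundedness of the iterates. It uses no property of the finite function $f_B$ beyond solvability of (P).

## 5. Examples

One small problem, decomposed in both directions, shows the scope of Theorem 2. On the real line let

$$\varphi(x)=5\max\{0,\ x-2,\ -1-x\},$$

and minimize $x^2+\varphi(x)$ starting from $x^0=2$. The unique solution is $0$.

### 5.1. Approximating the piece-wise linear term

Take $f_A=\varphi$ and $f_B(x)=x^2$. Every $s\in[0,5]$ is an admissible first subgradient, and it leads to $x^1=-s/2$. There is thus a continuum of possible cuts, and the argument that counts a finite list of cuts does not apply. By Theorem 2, every run nevertheless ends within seven steps.

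### 5.2. Approximating the smooth term

Take $f_A(x)=x^2$ and $f_B=\varphi$. The first cut is $4x-4$, which gives $x^1=-1$. From then on, (P) is solved where the tangents at the largest negative iterate and the smallest positive iterate meet. This is the midpoint of those two iterates, and $\varphi$ vanishes there.

By induction $x^k=2(-1/2)^k$, which tends to the solution without reaching it. So the hypothesis of piece-wise linearity in Theorem 2 cannot be moved from $f_A$ to $f_B$.

## 6. Conclusions

Both theorems rest on three properties of the approximation: it is convex, it is nowhere above $f_A$, and it is exact at earlier iterates. These give inequality (5). With $t=1$ and two nearby iterates, (5) proves convergence for bounded sequences. With small $t$ and two iterates having the same active pieces, it proves finite termination for piece-wise linear $f_A$.
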